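\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,vlined]{algorithm2e}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\eps}{\epsilon}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assump}{Assumption}

\title{The Critical Step Size of Decentralized Stochastic Approximation on Infinite Networks with Applications in Nonconvex and Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the step sizes of decentralized stochastic approximation must decay on an infinite network whose agents may be individually unstable. The local operators are Lipschitz, only their population mean is strongly monotone, and the data of each agent may be arbitrarily dependent in time. For step sizes of order $k^{-a}$ on a network of spectral dimension $\nu$, the critical exponent is $2/(2+\nu)$. Above it, every agent converges almost surely and in all moments, even over time-varying directed graphs. Below it, a scalar linear problem has unbounded mean-square error on every symmetric network. In particular, $a>2/3$ suffices on all infinite connected networks with symmetric edge weights bounded away from zero, while on one such network every $a<2/3$ gives almost sure divergence. Convergence follows from a finite-time bound that involves no spectral gap, network size, or mixing time. Its proof localizes the Razumikhin--Lyapunov function of Zeng, Doan, and Romberg along a random walk run backward from each agent.
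\end{abstract}

\section{INTRODUCTION}

Stochastic approximation \cite{RM} computes the root of an operator that can be observed only through samples. In its decentralized form (DCSA), the samples are spread over a network, and the agents average their estimates with their neighbors. Averaging can stabilize agents that would diverge alone, such as an agent with a nonconvex loss, or one that runs temporal-difference learning on a few stored transitions. This paper asks whether that stabilization survives on an arbitrarily large network.

Let $\Vc$ be a finite or countably infinite set of agents. Agent $i$ observes a stream $\{X_i^k\}_{k\geq0}$ with marginal law $\mu$ on a space $\mathcal X$. Given a measurable $F:\mathcal X\times\R^d\to\R^d$, the agents seek $\theta^*$ with
\begin{equation}
\bar F(\theta^*)=0,\qquad \bar F(\theta)\triangleq\E_{X\sim\mu}[F(X,\theta)].
\label{eq:obj}
\end{equation}
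The streams need not be ergodic. For example, $X_i^k$ may contain a task that agent $i$ draws once, or it may be the same data point for all $k$. The agents are then permanently heterogeneous, and none of them can solve \eqref{eq:obj} alone. They run the standard method in Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\textbf{Input:} initial points $\theta_i^0$, step sizes $\eps_k$, weight matrices $W_k$.\\
\For{$k=0,1,2,\ldots$ and every $i\in\Vc$}{
Receive $\theta_j^k$ from each $j$ with $W_k(i,j)>0$, and set
\[
\theta_i^{k+1}=\sum_j W_k(i,j)\theta_j^k+\eps_kF(X_i^k,\theta_i^k).
\]}
\caption{DCSA on a Countable Network}
\label{alg}
\end{algorithm}

Analyses that allow unstable agents keep every iterate close to the network average. This requires step sizes below the spectral gap, which is zero on an infinite line or grid. The analysis that does reach infinite graphs \cite{VHJ} assumes convex local losses, so that no agent is unstable. To our knowledge, it has remained open whether Algorithm~\ref{alg} converges when both difficulties are present, and for which step sizes.

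\subsection{Main Contribution}

Our main result, Theorem~\ref{thm:critical}, answers this question for $\eps_k\asymp k^{-a}$. The threshold is $a_c=2/(2+\nu)$, where $\nu$ is the spectral dimension of the network. Sufficiency holds for nonlinear operators over time-varying directed graphs, and necessity holds on every fixed symmetric network. On a line $a_c=2/3$, so the classical conditions $\sum\eps_k=\infty$ and $\sum\eps_k^2<\infty$ do not ensure mean-square convergence.

Sufficiency rests on Theorem~\ref{thm:finite}, a finite-time bound for each individual agent. Theorem~\ref{thm:examples} then gives finer results on particular networks. On lattices we find a second transition at $a=a_c$, and we determine the exact mean-square rate when $\nu\neq4$. On a tree we show that divergence can occur with probability one. On a ring of $N$ agents, we show that the largest constant step size that is stable over polynomial horizons has order $1/\log^2N$. Conditions based on the spectral gap allow at most order $1/N^2$.

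The proof starts from the idea of \cite{ZDR}, where the optimality error and a delayed consensus error are combined in one Razumikhin--Lyapunov function. We give each agent its own function of this type, with both errors measured over the agents that have recently influenced it.

\subsection{Related Work}

Zeng, Doan, and Romberg \cite{ZDR} analyze Algorithm~\ref{alg} for Lipschitz operators whose sum is 1-point strongly monotone. They require a finite network, ergodic Markov data, and step sizes that shrink with the spectral gap. For decentralized stochastic gradient descent, the recent analysis in \cite{TKS} improves on \cite{Kol} by replacing the gap with an average over the spectrum in the noise term. The gap remains in the heterogeneity term and in the decay of the initial error. These works allow an adversarial placement of the local problems and target the root of their finite sum. We consider statistically identical agents and the population root, which is what makes local information sufficient. Randomly split data are also studied in \cite{Neg,RR}, with guarantees that still involve the gap.

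The closest work is that of Vogels, Hendrikx, and Jaggi \cite{VHJ}. They obtain gap-free bounds, including for heterogeneous data, by enforcing consensus only locally, and they introduce an effective number of neighbors. We use both ideas. Their proofs cover convex local losses and static graphs. We remove both restrictions and need no gradient structure. The spectral dimension was used earlier for gossip averaging in \cite{BBG}.

For scalar linear operators on a lattice, Algorithm~\ref{alg} is a parabolic Anderson model with a vanishing potential. The role of rare regions and the scale behind $2/(2+\nu)$ are known in that literature \cite{DV,MW,KS}, and our divergence proofs use its confinement strategy. That theory relies on a scalar Feynman--Kac formula, which is unavailable for nonlinear vector operators. Our contribution is to show that the same exponent governs this whole class of operators on general networks. Our two random walk estimates follow standard arguments for Nash inequalities \cite{Cou}. Backward weights appear in consensus theory as absolute probability sequences \cite{TN}.

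\section{FINITE-TIME ANALYSIS}

This section bounds the error of each agent and identifies the step sizes for which it vanishes. On the infinite line, for instance, we obtain
\[
\E\|\theta_i^k-\theta^*\|^2=\mathcal O(k^{-a/2})\qquad\text{for }2/3<a<1,
\]
whereas this error can be unbounded for $a<2/3$.

\subsection{Technical Assumptions and Notation}

The following assumptions are in force throughout.

\begin{assump}\label{as:data}
The streams $\{X_i^k\}_{k\geq0}$, $i\in\Vc$, are mutually independent, and every $X_i^k$ has law $\mu$.
\end{assump}

Nothing is assumed about the dependence within a stream.

\begin{assump}\label{as:lip}
For all $x\in\mathcal X$, the map $F(x,\cdot)$ is $L$-Lipschitz and $\|F(x,\theta^*)\|\leq\sigma$.
\end{assump}

\begin{assump}\label{as:mono}
There is $\alpha>0$ with $\langle\bar F(\theta),\theta-\theta^*\rangle\leq-\alpha\|\theta-\theta^*\|^2$ for all $\theta\in\R^d$.
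\end{assump}

These are the population versions of the operator conditions in \cite{ZDR}. An individual operator may be unbounded and may push the iterate away from $\theta^*$.

\begin{assump}\label{as:W}
Each $W_k$ is a deterministic row-stochastic matrix with finitely many nonzero entries per row, and $W_k(i,i)\geq1/2$ for all $i$.
\end{assump}

\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm and $\|Y\|_{L^p}=(\E\|Y\|^p)^{1/p}$. The initial points are deterministic, and
\[
\kappa=L/\alpha\geq1,\qquad T_k=\sum_{s<k}\eps_s,\qquad D=\sup_i\|\theta_i^0-\theta^*\|+2\sigma/\alpha .
\]
We assume $0<D<\infty$, the case $D=0$ being trivial. Let $\Phi_{k,s}=W_{k-1}\cdots W_s$, with $\Phi_{k,k}=I$. The effective number of agents averaged in $m$ rounds, and the spectral dimension, are
\[
n(m)=\Big(\sup_{i,\;k-s\geq m}\sum_j\Phi_{k,s}(i,j)^2\Big)^{-1},\qquad
\nu=\liminf_{m\to\infty}\frac{2\log n(m)}{\log m}\in[0,\infty].
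\]
On lattices and rings we always use the lazy simple random walk. On $\Z^\nu$ its return probability at time $2m$ has order $(m+1)^{-\nu/2}$ \cite{LL}. Hence $n(m)\asymp(m+1)^{\nu/2}$, and the two meanings of $\nu$ agree.

The statistical error at step size $\eps$ is described by
\[
\psi(\eps)=\alpha\eps\sum_{m\geq0}e^{-\alpha\eps m/2}\,n(m)^{-1/2}.
\]
Comparison with an integral shows that, for $0<\nu'\neq4$ and $\eps\to0$,
\begin{equation}
n(m)\geq c(m+1)^{\nu'/2}\ \text{ for all }m\quad\Longrightarrow\quad\psi(\eps)=\mathcal O\big(\eps^{\min\{\nu',4\}/4}\big).
\label{eq:psi}
\end{equation}

\subsection{Main Results}

We always use positive nonincreasing step sizes with
\begin{equation}
\eps_0\leq\frac{\alpha}{20L^2},\qquad\frac1{\eps_{k+1}}-\frac1{\eps_k}\leq\frac\alpha8 .
\label{eq:step}
\end{equation}
These conditions do not involve the network. They admit the following choices.

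\noindent\textbf{Constant Step Size:} $\eps_k=\eps\leq\alpha/(20L^2)$.

\noindent\textbf{Polynomial Step Size:} $\eps_k=\eps(k+k_0)^{-a}$, with $a\in(0,1)$, $\eps>0$, and $k_0$ large enough.

\noindent They also admit $a=1$ if $\eps\geq8/\alpha$. For $k\geq1$, let $s_k$ be the largest $s$ with $T_s\leq T_k/(10\kappa)$, and put
\[
m_k=\Big\lfloor\frac1{640\kappa^2L\eps_{s_k}}\Big\rfloor,\qquad
\delta_k=(1+2LT_k)(220\kappa)^d\exp\Big(-\frac{n(m_k)}{512\kappa^2}\Big).
\]

\begin{thm}\label{thm:finite}
Let $i\in\Vc$ and $k\geq1$.

\noindent 1. For every $p\geq2$,
\begin{equation}
\|\theta_i^k-\theta^*\|_{L^p}\leq10\kappa De^{-\alpha T_k/8}+35\kappa(1+\sqrt p)\frac\sigma\alpha\psi(\eps_k)+80\kappa^2De^{LT_k}\delta_k^{1/p}.
\label{eq:Lp}
\end{equation}
2. Let $N_i^k$ be the number of agents $j$ with $\Phi_{k,0}(i,j)>0$. For every $\lambda>0$, with probability at least $1-kN_i^k(\delta_k+e^{-\lambda^2/2})$,
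\begin{equation}
\|\theta_i^k-\theta^*\|\leq10\kappa De^{-\alpha T_k/8}+35\kappa(1+\lambda)\frac\sigma\alpha\psi(\eps_k).
\label{eq:hp}
\end{equation}
\end{thm}

The first two terms in \eqref{eq:Lp} are the initial error and the statistical error. The third accounts for rare regions in which most agents are unstable, and it is the only term that involves $d$. To show that such a term is necessary, we use the following problems. An \emph{unstable instance} has
\[
d=1,\qquad F(x,\theta)=x\theta,\qquad X_i^k=X_i\in[-L,L],\qquad\theta_i^0=1,
\]
where $\E X_i=-\alpha$ and $q\triangleq\Pb(X_i\geq\beta)>0$ for some $\beta>0$. It satisfies Assumptions~\ref{as:data}--\ref{as:mono} with $\theta^*=0$ and $\sigma=0$.

\begin{thm}\label{thm:critical}
Consider polynomial step sizes, and let $a_c=2/(2+\nu)$.

\noindent 1. If $a>a_c$, then $\theta_i^k\to\theta^*$ almost surely for every $i$, and for every $p\geq2$
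\[
\sup_i\|\theta_i^k-\theta^*\|_{L^p}\leq k^{-a\min\{\nu,4\}/4+o(1)}.
\]
2. If $a<a_c$ and $W_k=W$ is symmetric, then every unstable instance satisfies
\[
\limsup_{k\to\infty}\ \sup_i\ \E\|\theta_i^k-\theta^*\|^2=\infty .
\]
\end{thm}

\begin{thm}\label{thm:examples}
1. (Lattices) On $\Z^\nu$ with polynomial step sizes, the following hold.
\begin{enumerate}
\item[(a)] For every $a\in(0,1)$, each agent converges to $\theta^*$ almost surely.
\item[(b)] At $a=a_c$, the mean-square error tends to zero if $\eps<c(\nu,\alpha,L)$, for a positive constant $c(\nu,\alpha,L)$. For each unstable instance it tends to infinity if $\eps$ is large enough.
\item[(c)] If $a>a_c$ and $\nu\neq4$, the mean-square error is $\mathcal O(\eps_k^{\min\{\nu,4\}/2})$, and a linear problem attains this order.
\end{enumerate}
2. (A tree) Attach an infinite path to each vertex of the rooted binary tree. Give every edge weight $1/8$, with the remaining weight on the diagonal. For polynomial step sizes with $a<2/3$, the iterates of the root are almost surely unbounded on every unstable instance.

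\smallskip
\noindent 3. (Rings) Fix a problem and $b>0$, and use a constant step size $\eps$ on the ring of $N$ agents. There are $c,C>0$, independent of $N$ and $\eps$, such that the following hold with probability tending to one as $N\to\infty$. If $\eps\leq c/\log^2N$, then
\[
\max_i\|\theta_i^k-\theta^*\|\leq10\kappa De^{-\alpha\eps k/8}+C\sigma(\eps^{1/4}+N^{-1/2})\sqrt{\log N}\qquad\text{for all }k\leq N^b.
\]
If $\eps\geq C/\log^2N$ and the instance is unstable, then $\max_i\theta_i^k\geq e^{\beta\eps k/4}$ for all $k$.
\end{thm}

On a lattice, large unstable regions are too far from a fixed agent to prevent its almost sure convergence. On the tree, exponential volume growth brings them within reach.

\subsection{Main Technical Challenges}

\textbf{No Global Average:} The usual analysis splits the error at the network average and contracts the consensus part using the spectral gap. On an infinite line, an agent hears from only finitely many others by any given time, and there is no gap.

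\noindent\textbf{No Mixing:} In \cite{ZDR}, looking back by one mixing time makes the data nearly independent of the iterates. Here this dependence may never fade. We replace mixing by concentration across agents, uniformly over the possible values of the iterate.

\noindent\textbf{Localized Lyapunov Approach:} We first subtract a linear process that carries the additive noise, and call the remaining error $e_j^k$. To bound $e_i^u$, we go back to a time $t<u$ and weight the agents by $\pi=\Phi_{u,t}(i,\cdot)$. With the local average $v=\sum_j\pi(j)e_j^t$, define
\begin{equation}
R=\|v\|^2,\qquad S=\sum_j\pi(j)\|e_j^t-v\|^2,\qquad V=R+S=\sum_j\pi(j)\|e_j^t\|^2 .
\label{eq:V}
\end{equation}
Thus $V$ is the sum of a delayed optimality error and a delayed consensus error. As time runs from $t$ to $u$, the backward weights collapse to a point mass at $i$, under which the consensus error is zero. The term $S$ therefore affects $e_i^u$ only through the operator, with a coefficient proportional to $T_u-T_t$. This gives a contraction relative to $V$ without requiring $S$ to be small.

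\subsection{Time-Varying \& Directed Communication Graphs}

Theorem~\ref{thm:finite} and part 1 of Theorem~\ref{thm:critical} already allow such graphs. The next estimate makes them explicit under a familiar connectivity condition.

\begin{prop}\label{prop:nash}
Suppose that each $W_k$ is doubly stochastic with nonzero entries at least $w$. Suppose also that the union of the graphs over any $B$ consecutive rounds is connected when directions are ignored. Then
\[
n(m)\geq\min\Big\{|\Vc|/2,\ \big(1+w4^{-B-1}\lfloor m/B\rfloor\big)^{1/2}\Big\}.
\]
\end{prop}

Every infinite network of this kind has $\nu\geq1$, so any $a\in(2/3,1)$ gives convergence almost surely and in all moments. By part 2 of Theorem~\ref{thm:critical} and part 2 of Theorem~\ref{thm:examples}, the value $2/3$ cannot be lowered for either mode of convergence.

\section{APPLICATIONS}

\subsection{Decentralized Gradient Descent with Nonconvex Local Losses}

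Take $F(x,\theta)=-\nabla_\theta f(x,\theta)$, where the losses are $L$-smooth with uniformly bounded gradients at $\theta^*$. Assumption~\ref{as:mono} holds whenever the population loss is strongly convex. An example from principal component analysis \cite{GH} is
\[
f(x,\theta)=\tfrac12\theta^\top(\gamma I-xx^\top)\theta-g^\top\theta,\qquad\gamma>\lambda_{\max}(\E XX^\top),
\]
with bounded $x$ and a fixed vector $g$. This loss is unbounded below when $\|x\|^2>\gamma$. Our results apply when each agent cycles through its own finite sample from $\mu$. They also apply when each agent independently draws a task from a common distribution and then follows a stationary Markov chain for that task.

\subsection{Decentralized Temporal-Difference Learning from Stored Transitions}

Let $x=(s,r,s')$ be a stationary transition of a Markov reward process with bounded rewards, bounded features $\phi$, and discount factor $\gamma<1$. The TD(0) operator \cite{TVR} is
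\[
F(x,\theta)=\big(r+\gamma\phi(s')^\top\theta-\phi(s)^\top\theta\big)\phi(s).
\]
If $\Sigma=\E[\phi(s)\phi(s)^\top]$ is positive definite, stationarity and the Cauchy--Schwarz inequality give Assumption~\ref{as:mono} with $\alpha=(1-\gamma)\lambda_{\min}(\Sigma)$. For $a>a_c$, every agent therefore learns the TD fixed point, even if each stores a single independently drawn transition.

The threshold is attained within this class. Take two states with features $1$ and $2$, uniform transitions, zero rewards, and $\gamma=3/4$. The coefficient of $\theta$ is then uniform on $\{-\frac14,\frac12,-\frac52,-1\}$, which gives an unstable instance with $\alpha=13/16$. With $\eps_k\asymp k^{-0.6}$, this on-policy method has unbounded mean-square error on the line, and it diverges almost surely on the tree of Theorem~\ref{thm:examples}.

\section{Proof of Main Theorems}

\subsection{Preliminaries}

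We collect five lemmas here and prove them in the appendix. Define
\[
z_i^0=0,\qquad z_i^{k+1}=(1-\alpha\eps_k)\sum_jW_k(i,j)z_j^k+\eps_kF(X_i^k,\theta^*),\qquad e_i^k=\theta_i^k-\theta^*-z_i^k .
\]
The map $G_i^k(v)=F(X_i^k,\theta^*+v)-F(X_i^k,\theta^*)$ is $L$-Lipschitz and vanishes at $0$. Subtracting the recursions gives
\begin{equation}
e_i^{k+1}=\sum_jW_k(i,j)e_j^k+\eps_kG_i^k(e_i^k)+\eps_kr_i^k,
\label{eq:e}
\end{equation}
where $r_i^k=F(X_i^k,\theta_i^k)-F(X_i^k,\theta^*+e_i^k)+\alpha\sum_jW_k(i,j)z_j^k$. In particular,
\begin{equation}
\|r_i^k\|\leq L\|z_i^k\|+L\sum_jW_k(i,j)\|z_j^k\|.
\label{eq:r}
\end{equation}

\begin{lem}\label{lem:z}
Let $\zeta_k=1.01\,\sigma\psi(\eps_k)/\alpha$. For all $i$, $s\leq k$, $\lambda>0$, and $p\geq2$:

a) $\|e_i^k\|\leq De^{LT_k}$ and $\zeta_s\leq e^{\alpha(T_k-T_s)/8}\zeta_k$;

b) $\Pb(\|z_i^k\|>(1+\lambda)\zeta_k)\leq e^{-\lambda^2/2}$ and $\|z_i^k\|_{L^p}\leq(1+\sqrt p)\zeta_k$.
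\end{lem}

Let $h_*=\alpha/(10L^2)$. A \emph{window} is a triple $(i,t,u)$ whose length $h=T_u-T_t$ lies in $[h_*/2,h_*]$. For a window and $t\leq s\leq u$, put
\[
\pi_s=\Phi_{u,s}(i,\cdot),\qquad\|y\|_{\pi_s}^2=\sum_j\pi_s(j)\|y_j\|^2,\qquad
A(v)=\frac1h\sum_{s=t}^{u-1}\eps_s\sum_j\pi_{s+1}(j)G_j^s(v).
\]
Given radii $0<\eta\leq M$, call the window \emph{good} if
\[
\langle A(v),v\rangle\leq-\tfrac34\alpha\|v\|^2\qquad\text{whenever }\eta\leq\|v\|\leq M.
\]

\begin{lem}\label{lem:window}
If $(i,t,u)$ is good and $\sup_j\|e_j^t\|\leq M$, then, with $V$ as in \eqref{eq:V},
\[
\|e_i^u\|\leq\Big(1-\frac{\alpha h}4\Big)\sqrt V+2\sum_{s=t}^{u-1}\eps_s\|r^s\|_{\pi_{s+1}}+2Lh\eta .
\]
\end{lem}

This is the Razumikhin estimate, and it holds path by path. The next lemma controls the probability that it is unavailable.

\begin{lem}\label{lem:good}
If $m\geq0$ is an integer with $m\eps_t\leq1/(640\kappa^2L)$, then the window $(i,t,u)$ fails to be good with probability at most
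\[
\big(1+\log(M/\eta)\big)(220\kappa)^d\exp\big(-n(m)/(512\kappa^2)\big).
\]
\end{lem}

The last two lemmas concern a fixed symmetric $W$. For a finite $\Sc\subset\Vc$, let $\lambda(\Sc)$ be the largest eigenvalue of the restriction of $W$ to $\Sc\times\Sc$.

\begin{lem}\label{lem:growth}
Consider an unstable instance and a finite set with $\lambda(\Sc)\geq1-\beta\eps_k/2$. There is an agent $i\in\Sc$, depending only on $W$ and $\Sc$, such that $\theta_i^k\geq e^{\beta T_k/4}$ whenever $X_j\geq\beta$ for all $j\in\Sc$. Consequently,
\begin{equation}
\E|\theta_i^k|^2\geq q^{|\Sc|}e^{\beta T_k/2}.
\label{eq:growth}
\end{equation}
\end{lem}

\begin{lem}\label{lem:set}
For every $m\geq1$ there is a set with $|\Sc|\leq8n(m)$ and $\lambda(\Sc)\geq1-\log(2n(m))/m$.
\end{lem}

\subsection{Proof of Theorem \ref{thm:finite}}

Fix $k$, and take $M=De^{LT_k}$ and $\eta=De^{-\alpha T_k/8}$, so that $\log(M/\eta)\leq2LT_k$. Set $u_0=k$. As long as $T_{u_\ell}-T_{s_k}\geq h_*/2$, let $u_{\ell+1}$ be the largest $t$ with $T_{u_\ell}-T_t\geq h_*/2$. The construction stops at some $u_J\geq s_k$ with
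\begin{equation}
T_{u_J}\leq T_k/(10\kappa)+h_*/2 .
\label{eq:uJ}
\end{equation}
Since $\eps_0\leq h_*/2$, each $h_\ell=T_{u_\ell}-T_{u_{\ell+1}}$ lies in $[h_*/2,h_*]$. Lemma~\ref{lem:good} with $m=m_k$ shows that each window $(j,u_{\ell+1},u_\ell)$ is good with probability at least $1-\delta_k$.

\smallskip
\noindent\textbf{Moment Bound:} Let $U_\ell=\sup_j\|e_j^{u_\ell}\|_{L^p}$ and $\Lambda=1+\sqrt p$. For a probability vector $\pi$, Minkowski's inequality in $L^{p/2}$ gives
\[
\big\|\,\|y\|_\pi\big\|_{L^p}\leq\sup_j\|y_j\|_{L^p}.
\]
By \eqref{eq:r} and Lemma~\ref{lem:z}, $\|r_j^s\|_{L^p}\leq2L\Lambda\zeta_s$. We apply Lemma~\ref{lem:window} when the window is good and use $\|e_j^{u_\ell}\|\leq M$ otherwise. For $\ell<J$ this yields
\begin{equation}
U_\ell\leq\Big(1-\frac{\alpha h_\ell}4\Big)U_{\ell+1}+4L\Lambda\sum_{s=u_{\ell+1}}^{u_\ell-1}\eps_s\zeta_s+2Lh_\ell\eta+M\delta_k^{1/p}.
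\label{eq:rec}
\end{equation}

To unroll this recursion, put $P_\ell=\prod_{\ell'<\ell}(1-\alpha h_{\ell'}/4)\leq e^{-\alpha(T_k-T_{u_\ell})/4}$. Telescoping gives
\[
\sum_{\ell<J}h_\ell P_\ell\leq\frac4\alpha,\qquad\text{and hence}\qquad\sum_{\ell<J}P_\ell\leq\frac8{\alpha h_*}=80\kappa^2 .
\]
By Lemma~\ref{lem:z}a) and \eqref{eq:uJ}, the starting term satisfies
\[
P_JU_J\leq D\exp\Big(-\frac{\alpha T_k}4+\frac{5L}4T_{u_J}\Big)\leq e^{1/16}\eta\leq2\eta .
\]
For $u_{\ell+1}\leq s<u_\ell$ we have $P_\ell\leq e^{1/40}e^{-\alpha(T_k-T_s)/4}$, because $\alpha h_*\leq1/10$. Lemma~\ref{lem:z}a) then gives
\[
\sum_{\ell<J}P_\ell\sum_{s=u_{\ell+1}}^{u_\ell-1}\eps_s\zeta_s\leq e^{1/40}\zeta_k\sum_{s<k}\eps_se^{-\alpha(T_k-T_s)/8}\leq\frac{8e^{1/40}}\alpha\zeta_k ,
\]
where the last sum is a lower Riemann sum. Combining these estimates,
\[
U_0\leq(2+8\kappa)\eta+33\kappa\Lambda\zeta_k+80\kappa^2M\delta_k^{1/p}.
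\]
Adding $\|z_i^k\|_{L^p}\leq\Lambda\zeta_k$ proves \eqref{eq:Lp}.

\smallskip
\noindent\textbf{High-Probability Bound:} Let $\mathcal C_s$ be the support of $\Phi_{k,s}(i,\cdot)$. Since the diagonal weights are positive, $\mathcal C_s\subseteq\mathcal C_0$. Consider the event that, for every $j\in\mathcal C_0$, all windows $(j,u_{\ell+1},u_\ell)$ are good and $\|z_j^s\|\leq(1+\lambda)\zeta_s$ for $1\leq s\leq k$. By a union bound, it has at least the stated probability.

Now let $U_\ell=\max_{j\in\mathcal C_{u_\ell}}\|e_j^{u_\ell}\|$. For $j\in\mathcal C_{u_\ell}$ and $s\leq u_\ell$, the row $\Phi_{u_\ell,s}(j,\cdot)$ is supported in $\mathcal C_s$. For an agent in $\mathcal C_{s+1}$, the bound \eqref{eq:r} at time $s$ involves only agents in $\mathcal C_s$. On our event, \eqref{eq:rec} therefore holds with $\Lambda=1+\lambda$ and without its last term. The same unrolling proves \eqref{eq:hp}. \qed

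\subsection{Proof of Theorem \ref{thm:critical}}

For polynomial step sizes, as $k\to\infty$,
\begin{equation}
T_k\sim\frac{\eps k^{1-a}}{1-a},\qquad s_k\sim(10\kappa)^{-1/(1-a)}k,\qquad m_k\sim c(a,\alpha,L)\frac{k^a}\eps .
\label{eq:asym}
\end{equation}

\noindent\textbf{Convergence:} The condition $a>a_c$ is equivalent to $a\nu/2>1-a$. Take any $\nu'<\nu$ with $\nu'\neq4$ and $a\nu'/2>1-a$. Then $n(m)\geq c(m+1)^{\nu'/2}$ for all $m$ and some $c>0$. By \eqref{eq:asym}, the last term of \eqref{eq:Lp} is at most $\exp(Ck^{1-a}-c'k^{a\nu'/2})$, with constants that may depend on $p$. This term and the first one decay faster than any power of $k$. By \eqref{eq:psi}, the middle term is $\mathcal O(k^{-a\min\{\nu',4\}/4})$. Letting $\nu'\uparrow\nu$ gives the rate. For large $p$ it follows that $\sum_k\E\|\theta_i^k-\theta^*\|^p<\infty$, which implies almost sure convergence.

\smallskip
\noindent\textbf{Divergence:} If $a<a_c$, choose $\nu'>\nu$ with $a\nu'/2<1-a$. There are infinitely many $m$ with $n(m)\leq m^{\nu'/2}$. For each large such $m$, take $\Sc$ from Lemma~\ref{lem:set}, and let $k$ be the largest integer with
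\[
\beta\eps_k/2\geq\log(2m^{\nu'/2})/m .
\]
Then Lemma~\ref{lem:growth} applies. Moreover $k\asymp(m/\log m)^{1/a}$, so
\[
T_k\asymp(m/\log m)^{(1-a)/a},\qquad|\Sc|\leq8m^{\nu'/2}=o(T_k).
\]
The right side of \eqref{eq:growth} tends to infinity along this sequence. \qed

\subsection{Proof of Theorem \ref{thm:examples}}

A box of side $\ell$ in $\Z^\nu$, or an arc of $\ell<N$ agents in the ring, has $\lambda(\Sc)=\frac12+\frac12\cos\frac\pi{\ell+1}$. A segment of $\ell$ agents in one of the paths attached to the tree has $\lambda(\Sc)=\frac34+\frac14\cos\frac\pi{\ell+1}$. In all cases $\lambda(\Sc)\geq1-3/\ell^2$. Lemma~\ref{lem:growth} thus applies at time $k$ whenever
\[
\ell\geq\ell_k\triangleq\big\lceil\sqrt{6/(\beta\eps_k)}\,\big\rceil .
\]

\noindent\textbf{Lattices:} For (a), we have $N_i^k\leq(2k+1)^\nu$, and $\delta_k$ decays faster than any power of $k$ by \eqref{eq:asym}. With $\lambda^2=2(\nu+3)\log k$, the failure probabilities of \eqref{eq:hp} are summable. Its right side tends to zero by \eqref{eq:psi} with $\nu'=1$. The Borel--Cantelli lemma gives the claim.

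For (b), we have $a\nu/2=1-a$. By \eqref{eq:asym}, the logarithm of the last term of \eqref{eq:Lp} with $p=2$ is at most
\[
(C\eps-c\eps^{-\nu/2}+o(1))k^{1-a},
\]
where $c,C>0$ depend only on $\nu,\alpha,L$. This tends to $-\infty$ for small $\eps$. Conversely, for a box of side $\ell_k$, the logarithm of the right side of \eqref{eq:growth} is $(c'\eps-C'\eps^{-\nu/2}+o(1))k^{1-a}$, with $c',C'>0$ independent of $\eps$. This tends to $+\infty$ for large $\eps$. By translation invariance, all agents in an unstable instance have the same mean-square error.

The upper bound in (c) follows from \eqref{eq:Lp}, \eqref{eq:psi}, and \eqref{eq:asym}. For the lower bound, take $d=1$, $F(x,\theta)=x-\alpha\theta$, $\theta_i^0=0$, and $X_i^k=X_i$ uniform on $\{\pm\sigma\}$. Then $\theta^*=0$ and $\theta_0^k=\sum_jc_k(j)X_j$, where
\[
c_0=0,\qquad c_{k+1}=(W-\alpha\eps_kI)c_k+\eps_k\mathbf 1_{\{0\}}\geq0 .
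\]
The total mass of $c_k$ increases to $1/\alpha$. Its second moment $Q_k=\sum_j\|j\|^2c_k(j)$ satisfies $Q_{k+1}\leq(1-\alpha\eps_k)Q_k+1/(2\alpha)$, so $Q_k\leq1/(2\alpha^2\eps_k)$ by induction. By Markov's inequality, for large $k$ the ball $\|j\|^2\leq2/(\alpha\eps_k)$ carries mass at least $1/(2\alpha)$. It has $\mathcal O(\eps_k^{-\nu/2})$ points, so the Cauchy--Schwarz inequality gives $\sum_jc_k(j)^2\geq c\eps_k^{\nu/2}$. Also $c_k(0)\geq\eps_k$. Since $\E|\theta_0^k|^2=\sigma^2\sum_jc_k(j)^2$, the claim follows.

\smallskip
\noindent\textbf{The Tree:} Let $g_k=\lceil\ell_k\log_2(2/q)\rceil$. Consider the first $\ell_k$ agents on each of the $2^{g_k}$ paths attached at depth $g_k$. These segments are disjoint. The probability that none has $X_j\geq\beta$ throughout is at most
\[
\exp(-2^{g_k}q^{\ell_k})\leq\exp(-2^{\ell_k}),
\]
which is summable. Almost surely, for all large $k$, Lemma~\ref{lem:growth} therefore gives an agent within distance $g_k+\ell_k$ of the root whose iterate at time $k$ is at least $e^{\beta T_k/4}$. The update matrices are nonnegative and have entry $1/8$ on every edge. Within $g_k+\ell_k$ further rounds, the root thus reaches a value of at least $8^{-g_k-\ell_k}e^{\beta T_k/4}$. This tends to infinity, since $g_k+\ell_k=\mathcal O(k^{a/2})=o(k^{1-a})$.

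\smallskip
\noindent\textbf{Rings:} Proposition~\ref{prop:nash} gives $n(m)\geq\min\{N/2,\sqrt{m+1}/8\}$, and hence $\psi(\eps)=\mathcal O(\eps^{1/4}+N^{-1/2})$. If $\eps\leq c/\log^2N$ with $c$ small, then $n(m_k)\geq512\kappa^2(3b+3)\log N$ for large $N$. Thus $\delta_k=\mathcal O(N^{-2b-3})$ for $k\leq N^b$. Apply \eqref{eq:hp} with $\lambda^2=2(2b+3)\log N$. There are at most $N^{b+1}$ pairs $(i,k)$, and $kN_i^k\leq N^{b+1}$, so the total failure probability is $\mathcal O(1/N)$.

For the converse, let $\ell=\lfloor\log N/(2\log(1/q))\rfloor$. Among $\lfloor N/\ell\rfloor$ disjoint arcs of $\ell$ agents, one has $X_j\geq\beta$ throughout, except with probability at most $\exp(-N^{-1/2}\lfloor N/\ell\rfloor)\to0$. If $\eps\geq C/\log^2N$ with $C$ large, then $3/\ell^2\leq\beta\eps/2$, and Lemma~\ref{lem:growth} applies for every $k$. \qed

\section{CONCLUSION}

Local averaging can stabilize an infinite network of individually unstable agents, and the spectral dimension determines how fast the step sizes must decay. A localized Razumikhin--Lyapunov function makes it possible to prove this without global consensus or temporal mixing. We have not determined the critical value of $\eps$ at $a=a_c$, the best dependence on $\kappa$ and $d$, or the almost sure threshold of each individual graph. Data that are correlated across agents are another natural direction.

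\appendix
\section{Proof of Technical Lemmas}

We use the bounded differences inequality \cite{McD}. If $Y$ is a function of finitely many independent variables, and changing the $j$-th one changes $Y$ by at most $c_j$, then for $x>0$
\begin{equation}
\Pb(Y>\E Y+x)\leq\exp\Big(-2x^2\Big/\sum_jc_j^2\Big).
\label{eq:mcd}
\end{equation}
In both applications below, the independent variables are the entire streams of the agents.

\subsection{Proof of Lemma \ref{lem:z}}

a) The quantity $\sup_i\|\theta_i^k-\theta^*\|+\sigma/L$ grows by a factor of at most $1+L\eps_k$ in round $k$. Also $\|z_i^k\|\leq\sigma/\alpha$ by induction. Together these give $\|e_i^k\|\leq De^{LT_k}$.

By \eqref{eq:step}, $\eps_s/\eps_{s+1}\leq1+\alpha\eps_s/8$, and hence
\begin{equation}
\eps_s\leq e^{\alpha(T_k-T_s)/8}\eps_k .
\label{eq:ratio}
\end{equation}
Since $\psi(\eps)/\eps$ is nonincreasing in $\eps$, we have $\zeta_s\leq(\eps_s/\eps_k)\zeta_k$. This proves the second claim.

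b) Let $b_s=\eps_s\prod_{t=s+1}^{k-1}(1-\alpha\eps_t)$. Unrolling the recursion gives
\[
z_i^k=\sum_jY_j,\qquad Y_j=\sum_{s<k}b_s\Phi_{k,s+1}(i,j)F(X_j^s,\theta^*).
\]
The $Y_j$ are independent and centered, and $\|Y_j\|\leq c_j\triangleq\sigma\sum_{s<k}b_s\Phi_{k,s+1}(i,j)$. By \eqref{eq:ratio} and $\alpha\eps_s\leq1/20$,
\[
b_s\leq e^{1/160}\eps_ke^{-7\alpha(T_k-T_{s+1})/8}\leq1.01\,\eps_ke^{-\alpha\eps_k(k-s-1)/2}.
\]
The triangle inequality in $\ell^2(\Vc)$ now yields
\[
\Big(\sum_jc_j^2\Big)^{1/2}\leq\sigma\sum_{s<k}b_s\,n(k-s-1)^{-1/2}\leq\zeta_k .
\]
Thus $\E\|z_i^k\|\leq\zeta_k$, and \eqref{eq:mcd} with differences $2c_j$ gives the tail bound. A nonnegative variable with tail at most $e^{-\lambda^2/2}$ has $p$-th moment at most $2^{p/2}\Gamma(1+p/2)\leq p^{p/2}$ for $p\geq2$. This gives the moment bound. \qed

\subsection{Proof of Lemma \ref{lem:window}}

We have $\pi_s=\pi_{s+1}W_s\geq\pi_{s+1}/2$. Together with Jensen's inequality, this gives
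\begin{equation}
\|W_sy\|_{\pi_{s+1}}\leq\|y\|_{\pi_s},\qquad\|y\|_{\pi_{s+1}}\leq\sqrt2\,\|y\|_{\pi_s}.
\label{eq:jensen}
\end{equation}
Let $v,R,S$ be as in \eqref{eq:V}, and put
\[
\Delta_s=\|(e_j^s-v)_j\|_{\pi_s},\qquad\rho=\sum_{s=t}^{u-1}\eps_s\|r^s\|_{\pi_{s+1}} .
\]
Then $\Delta_t=\sqrt S$. By \eqref{eq:e} and \eqref{eq:jensen},
\[
\Delta_{s+1}\leq(1+\sqrt2L\eps_s)\Delta_s+L\eps_s\sqrt R+\eps_s\|r^s\|_{\pi_{s+1}} .
\]
Since $Lh\leq1/10$ and $\sqrt2e^{\sqrt2/10}<2$, iteration gives
\begin{equation}
\sqrt2\,\Delta_s\leq2(\sqrt S+Lh\sqrt R+\rho),\qquad t\leq s\leq u .
\label{eq:Delta}
\end{equation}

Next, average \eqref{eq:e} at time $s$ against $\pi_{s+1}$ and sum over $s$. The consensus terms telescope, and $\pi_u$ is the point mass at $i$. Therefore
\[
e_i^u=v+\sum_{s=t}^{u-1}\eps_s\sum_j\pi_{s+1}(j)\big(G_j^s(e_j^s)+r_j^s\big).
\]
Replacing $G_j^s(e_j^s)$ by $G_j^s(v)$, and using \eqref{eq:jensen} and \eqref{eq:Delta}, we obtain
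\begin{equation}
\|e_i^u-v-hA(v)\|\leq\sum_{s=t}^{u-1}\sqrt2L\eps_s\Delta_s+\rho\leq2Lh\sqrt S+2L^2h^2\sqrt R+2\rho .
\label{eq:freeze}
\end{equation}

Note that $\|v\|\leq M$ and $\|A(v)\|\leq L\|v\|$. If $\|v\|\geq\eta$, goodness gives $\|v+hA(v)\|^2\leq(1-\frac32\alpha h+L^2h^2)R$. If $\|v\|<\eta$, we use $\|v+hA(v)\|\leq(1+Lh)\|v\|$. In both cases,
\[
\|v+hA(v)\|\leq\big(1-\tfrac34\alpha h+\tfrac12L^2h^2\big)\sqrt R+2Lh\eta .
\]
Adding \eqref{eq:freeze} and using $L^2h^2\leq\alpha h/10$ gives
\[
\|e_i^u\|\leq\big(1-\tfrac12\alpha h\big)\sqrt R+2Lh\sqrt S+2\rho+2Lh\eta .
\]
Finally,
\[
(1-\tfrac12\alpha h)^2+4L^2h^2\leq1-\alpha h+\tfrac{17}4L^2h^2\leq(1-\tfrac14\alpha h)^2 .
\]
By the Cauchy--Schwarz inequality, the terms in $\sqrt R$ and $\sqrt S$ sum to at most $(1-\alpha h/4)\sqrt{R+S}$. \qed

\subsection{Proof of Lemma \ref{lem:good}}

Fix $y\neq0$. The variables $g_j^s=\langle G_j^s(y),y\rangle/\|y\|^2$ lie in $[-L,L]$ and have mean at most $-\alpha$. Moreover,
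\[
\frac{\langle A(y),y\rangle}{\|y\|^2}=\sum_{s=t}^{u-1}\frac{\eps_s}h\sum_j\pi_{s+1}(j)g_j^s .
\]
The terms with $s\geq u-m$ have total weight at most $m\eps_t/h\leq1/(32\kappa)$. Their sum therefore exceeds its mean by at most $\alpha/16$. In the remaining terms, agent $j$ has weight
\[
w_j=\sum_{t\leq s<u-m}\frac{\eps_s}h\pi_{s+1}(j),\qquad\text{and}\qquad\sum_jw_j^2\leq\frac1{n(m)}
\]
by the triangle inequality. Apply \eqref{eq:mcd} with differences $2Lw_j$ and $x=\alpha/16$. It shows that
\begin{equation}
\langle A(y),y\rangle\leq-\tfrac78\alpha\|y\|^2
\label{eq:point}
\end{equation}
except with probability at most $\exp(-n(m)/(512\kappa^2))$.

Let $\omega=1/(40\kappa)$. For each integer $0\leq\ell\leq\log(M/\eta)$, choose a maximal $\omega e^\ell\eta$-separated subset of the shell $e^\ell\eta\leq\|y\|\leq e^{\ell+1}\eta$. By comparing volumes, it has at most $(1+2e/\omega)^d\leq(220\kappa)^d$ points. Suppose that \eqref{eq:point} holds at all the chosen points. Any $v$ with $\eta\leq\|v\|\leq M$ is within $\omega\|v\|$ of a chosen point. Since $A$ is $L$-Lipschitz and $A(0)=0$,
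\[
\frac{\langle A(v),v\rangle}{\|v\|^2}\leq-\tfrac78\alpha(1-\omega)^2+L\omega(2+\omega)\leq-\tfrac78\alpha+5L\omega=-\tfrac34\alpha .
\]
The window is then good, and a union bound completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:growth}}

The update is $\theta^{s+1}=(W+\eps_s\operatorname{diag}(X))\theta^s$. This matrix is entrywise nonnegative because $L\eps_s\leq1/2$. Let $\varphi$ be a nonnegative eigenvector for $\lambda(\Sc)$, extended by zero outside $\Sc$ and scaled so that $\max_j\varphi(j)=\varphi(i)=1$. If $X_j\geq\beta$ on $\Sc$, then for $s<k$, entrywise,
\[
(W+\eps_s\operatorname{diag}(X))\varphi\geq(\lambda(\Sc)+\beta\eps_s)\varphi\geq(1+\beta\eps_s/2)\varphi\geq e^{\beta\eps_s/4}\varphi .
\]
Since $\theta^0\geq\varphi$, induction gives $\theta_i^k\geq e^{\beta T_k/4}$. The event in question has probability $q^{|\Sc|}$. \qed

\subsection{Proof of Lemma \ref{lem:set}}

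The matrix $2W-I$ is symmetric and stochastic, so the spectrum of $W$ on $\ell^2(\Vc)$ lies in $[0,1]$. In particular, $\|W^m(i,\cdot)\|$ is nonincreasing in $m$. We can therefore choose $i$ such that $f=W^m(i,\cdot)$ has $\chi\triangleq\|f\|^2\geq1/(2n(m))$. Jensen's inequality for the spectral measure at $i$ gives $\langle f,Wf\rangle\geq\chi^{1+1/(2m)}$. Hence
\[
\mathcal D(f)\triangleq\langle f,(I-W)f\rangle=\frac12\sum_{x,y}W(x,y)(f(x)-f(y))^2\leq\frac{\chi\log(1/\chi)}{2m}.
\]
Let $g=(f-\chi/4)_+$, and let $\Sc$ be its support. Since $f$ sums to one, $|\Sc|\leq4/\chi\leq8n(m)$. The pointwise bound $g^2\geq f^2-\chi f/2$ gives $\|g\|^2\geq\chi/2$. Truncation does not increase $\mathcal D$. Therefore
\[
1-\lambda(\Sc)\leq\frac{\mathcal D(g)}{\|g\|^2}\leq\frac{\log(1/\chi)}m\leq\frac{\log(2n(m))}m ,
\]
as claimed. \qed

\subsection{Proof of Proposition \ref{prop:nash}}

Let $P$ be a product of $B$ consecutive weight matrices. It is doubly stochastic, with $P(j,j)\geq2^{-B}$ and $P(x,j)\geq w2^{-B}$ for each edge $(x,j)$ of the union graph. For a finitely supported probability row vector $f$ with $\chi=\|f\|^2$,
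\[
\chi-\|fP\|^2=\frac12\sum_{j,x,y}P(x,j)P(y,j)(f(x)-f(y))^2\geq w4^{-B}\sum_{\text{edges }(x,j)}(f(x)-f(j))^2 .
\]
Suppose that $\chi\geq2/|\Vc|$. We have $\max f\geq\chi$, and fewer than $2/\chi\leq|\Vc|$ vertices have $f>\chi/2$. Thus a simple path with at most $2/\chi$ edges joins a maximizer of $f$ to a vertex with $f\leq\chi/2$. The Cauchy--Schwarz inequality along this path bounds the last sum below by $\chi^3/8$. Hence
\[
\|fP\|^2\leq\chi(1-w4^{-B}\chi^2/8),\qquad\text{and so}\qquad\|fP\|^{-4}\geq\chi^{-2}+w4^{-B-1}.
\]
Start from the point mass at $i$, and apply this to $\lfloor m/B\rfloor$ successive blocks of $\Phi_{k,s}$, where $k-s\geq m$. A doubly stochastic factor never increases the norm. Either the squared norm falls below $2/|\Vc|$ and stays there, or every block gives the increment above. Both cases yield the stated bound. \qed

\end{document}
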